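# Preferred superset repairs of data-graphs: a classification by approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a minimum-weight superset repair of a data-graph is known to be NP-hard for one particular set of positive Reg-GXPath constraints. We ask how well the added weight can be approximated for each fixed set of constraints. We assume that edge labels have positive weight, and we allow data comparisons between two paths only when there are finitely many data values. For *guarded* constraints, which impose a positive expression on the nodes or pairs marked by a reserved label, we prove a dichotomy: either a simple greedy algorithm has constant ratio, or the problem is as hard to approximate as Set Cover. For guarded node expressions without intersection, we prove a trichotomy: the ratio is constant, or it is $\Theta(\log n)$ unless P = NP, or the problem is as hard to approximate as the Min-Rep form of Label Cover. For unguarded positive node expressions without nesting or intersection, exactly the first two cases occur. Each classification is decidable and independent of the weights.

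## 1 Introduction

A data-graph stores information in labelled edges and in data values attached to its nodes. Navigational languages such as Reg-GXPath [16] can inspect both, and their expressions serve as integrity constraints as well as queries. When the constraints fail, one looks for a *repair* [4], a consistent database close to the given one. If the data is trusted but incomplete, the natural choice is a *superset repair*, which only adds nodes and edges [5].

For a fixed set of positive constraints, some superset repair can be found in polynomial time whenever one exists [1], but it may add far more than is necessary. Abriola, Cifuentes, Pardal and Pin [2] therefore put weights on labels and values and prefer the lightest repairs. They exhibit one set of positive node expressions for which the resulting problem is NP-hard, and they ask for tractable versions of it. A single hard example does not tell database designers what to expect from their own constraints.

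We answer this question, constraint by constraint, in terms of approximating the added weight on graphs with $n$ nodes. Throughout, edge labels have positive weight, and data comparisons between two paths are allowed only over a finite set of values. A constraint is *guarded* if it imposes a positive expression on the nodes or pairs marked by a reserved edge label, much as a SHACL shape is imposed on its targets. The answer depends on the existence of finite obstructions, which we call *diodes* and *gates*.

- **Guarded node and path constraints (Theorem 1).** If there is no diode, fixing the violations one at a time, in any order, has constant ratio. If there is a diode, approximation within $\gamma\log n$ is NP-hard for some $\gamma>0$.
- **Guarded node constraints without intersection (Theorem 2).** If there is no gate, ratio $O(\log n)$ is achievable. If there is a gate, ratio $2^{\log^{1-\varepsilon}n}$ is not, unless NP has quasi-polynomial algorithms.
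- **Unguarded positive node constraints without nesting or intersection (Theorem 3).** The ratio is constant or, unless P = NP, $\Theta(\log n)$. The hard set of [2] is of the second kind.

In all three settings one can decide which case holds. Inverse edges and the Kleene star are allowed everywhere.

Classifications of this kind are known mainly for deletions. Examples are optimal subset repairs under functional dependencies [17], multi-tuple deletion propagation for self-join-free conjunctive queries [14], and resilience of two-way regular path queries under bag semantics [6]. Preferred subset repairs of data-graphs are studied fragment by fragment in [18]. Hu and Sintos [13] separate constant from logarithmic hardness for self-join-free conjunctive queries, for the different problem of selecting a smallest sub-database with the same answers.

For insertions, Cong et al. [10] give bounds for classes of views. Comer and Tannen [9] show that a *single* missing answer of a fixed Datalog query can be restored optimally in polynomial time. Our difficulty comes from sharing insertions among many violations, and we know of no earlier classification of that problem for recursive constraints.

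We borrow three ideas. Testing whether a query survives a back-and-forth copy of part of the data resembles the edge iteration of Amarilli and Ceylan [3]. We use the composition method for monadic second-order logic (MSO) [11]. Our logarithmic algorithm uses the reweighting technique of Clarkson [8] and of Brönnimann and Goodrich [7].

Section 2 fixes the model and the problem. Section 3 develops the common tools and proves the three theorems. Section 4 discusses what remains open.

## 2 Definitions

Let $\Sigma_e$ be a finite set of edge labels and $\Sigma_n$ a countable set of data values. A *data-graph* is a finite directed graph whose edges are labelled in $\Sigma_e$ and whose nodes each carry a value from $\Sigma_n$. Loops are allowed, as are parallel edges with different labels. The *positive* node and path expressions of Reg-GXPath are

$$\varphi,\psi ::= c^{=}\mid c^{\neq}\mid \varphi\wedge\psi\mid\varphi\vee\psi\mid\langle\alpha\rangle\mid\langle\alpha=\beta\rangle\mid\langle\alpha\neq\beta\rangle,$$

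$$\alpha,\beta ::= \epsilon\mid{\downarrow_a}\mid{\downarrow_a^-}\mid\alpha\beta\mid\alpha\cup\beta\mid\alpha\cap\beta\mid\alpha^*\mid[\varphi].$$

Path expressions denote binary relations. In the order listed, they are the identity, the $a$-edges, their converse, composition, union, intersection, reflexive transitive closure, and the identity on the nodes satisfying $\varphi$. Wildcards and bounded repetition are abbreviations.

The *value tests* $c^=$ and $c^{\neq}$ compare the value of a node with $c$. The expression $\langle\alpha\rangle$ holds at the nodes that have an $\alpha$-successor. The *comparisons* $\langle\alpha=\beta\rangle$ and $\langle\alpha\ne\beta\rangle$ ask for an $\alpha$-successor and a $\beta$-successor with equal, respectively different, values.

**We allow comparisons only if $\Sigma_n$ is finite.** They can then be rewritten as $\bigvee_c\langle\alpha[c^=]\rangle\wedge\langle\beta[c^=]\rangle$ and $\bigvee_c\langle\alpha[c^=]\rangle\wedge\langle\beta[c^{\neq}]\rangle$, so we assume from now on that none occur.

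*Consistency.* A data-graph is *consistent* with a finite set $R$ of restrictions if each node expression in $R$ holds at all nodes and each path expression in $R$ holds at all pairs.

**Definition 1 (Guarded and flat restrictions).** The set $R$ is *guarded* if its members are implications $\langle\downarrow_g\rangle\Rightarrow\varphi$ or ${\downarrow_g}\Rightarrow\alpha$ with positive *heads* $\varphi$ or $\alpha$. Each member has its own *guard* label $g$, and no guard occurs in a head. Wildcards in heads range over the other labels.

The set $R$ is *flat* if its members are $\wedge,\vee$-combinations of value tests and expressions $\langle\alpha\rangle$, where $\alpha$ has no intersection and all its tests are value tests. A flat set has no guard labels.

A *target* is a head together with a node or pair at which it is to be evaluated. Under a guarded set, the guard edges of a data-graph specify a list of targets, and consistency means that all of them hold.

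*Repairs.* A *superset* of $G$ is obtained by adding nodes and edges. A *superset repair* is an inclusion-minimal consistent superset.

*Preferences.* Fix $w:\Sigma_e\sqcup\Sigma_n\to\mathbb N$, **positive on $\Sigma_e$**. Let $w(G)$ be the total weight of the labels of the edges of $G$ and the values of its nodes. As in [2], the preferred superset repairs are those of least weight.

**Definition 2 (Cost).** The *cost* of a superset $H$ of $G$ is $w(H)-w(G)$, and $\mathrm{opt}(G)$ is the least cost of a consistent superset. We say that $R$ is *$\rho$-approximable* if a polynomial-time algorithm, given $G$ with $n$ nodes, returns a superset repair of cost at most $\rho(n)\cdot\mathrm{opt}(G)$ or correctly reports that none exists.

Both $R$ and $w$ are fixed, and hidden constants may depend on them. Our algorithms return $G$ if it is consistent. Otherwise $\mathrm{opt}(G)\ge1$, since adding isolated nodes removes no violation.

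Our algorithms add boundedly many nodes and no guard edges. Such a consistent superset can be pruned to a repair in polynomial time. First keep a minimal set of new nodes that, with the old nodes, induces a consistent graph. Then drop new edges one at a time for as long as consistency allows. This works because, once the nodes and guard edges are fixed, adding edges preserves consistency. We leave this step implicit.

## 3 Approximating preferred repairs

The set $R$ is guarded until Section 3.4.

### 3.1 Saturation and gluing

Each value mentioned in $R$ is a *colour*, and the remaining values, if any, form one more colour. We ignore guard edges and keep the list of targets instead. A *homomorphism* preserves colours and labelled edges. By induction on expressions, homomorphisms preserve the truth of targets.

Let $K$ have one node of each colour and all possible non-guard edges, including loops. From now on, a *graph* contains a distinguished copy of $K$. Targets, and the nodes and sets of nodes that we single out, lie outside $K$. We use the following notation.

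- $A[Y]$ is $A$ with all non-guard edges on $Y\cup K$ added. We say that $Y$ is *saturated*. Successive saturations are written $A[Y_1,\dots,Y_k]$, and a node stands for its singleton.
- $A\oplus_Y B$ consists of disjoint copies of $A$ and $B$ glued along $Y\cup K$. A name that occurs in both summands refers to the left one.
- $A\to_Y B$ means that there is a homomorphism from $A$ to $B$ fixing $Y\cup K$ pointwise.

Two maps will be used repeatedly. *Absorption* is the map $B\to_Y A[Y]$ that sends each node outside $Y\cup K$ to the node of $K$ with its colour. It exists for all $A$ and $B$ containing $Y$. *Folding* is the map $A\oplus_Y B\to A$ that fixes $A$. It exists whenever $B\to_Y A$.

Adding $K$ and saturating $t$ sets of bounded size costs $O(t+1)$. The next lemma is a converse.

**Lemma 1.** *Let $A$ be $G$ with a fresh copy of $K$ added, or $G$ itself if it has a distinguished copy already. If $H\supseteq G$ has cost $m$, there are sets $Y_1,\dots,Y_k$ of at most two nodes of $G$ each, with $k\le m$, and a homomorphism $H\to A[Y_1,\dots,Y_k]$ fixing $G$. In particular, $H$ maps to $A[P]$ for $P=\bigcup_iY_i$, and $|P|\le 2m$.*

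*Proof.* There are at most $m$ new edges. Send new nodes to $K$ by colour, and let $Y_i$ consist of those ends of the $i$-th new edge that lie in $G\setminus K$. ∎

**Definition 3.** We write $B\preceq_Y B'$ if, for every graph $C$ containing $Y$ and every target $\tau$ on nodes of $C$,
$$C\oplus_Y B\models\tau\quad\text{implies}\quad C\oplus_Y B'\models\tau.$$
The pair $(C,\tau)$ is called a *test*.

This is a preorder, and $B\to_YB'$ implies $B\preceq_YB'$. Since gluing is associative,

$$B\preceq_YB'\ \text{ implies }\ C\oplus_YB\ \preceq_{Y'}\ C\oplus_YB'\quad\text{for every set $Y'$ of nodes of $C$.}\tag{1}$$

**Lemma 2.** *There is a constant $h$ such that, for $|Y|\le2$, every strictly ascending $\preceq_Y$-chain has at most $h$ steps. For such $Y$, the relation $\preceq_Y$ is decidable in polynomial time.*

*Proof.* The heads are definable in MSO, say with quantifier rank $r$. By the composition theorem [11], the rank-$r$ theory of two structures glued along constants is determined by the rank-$r$ theories of the two parts. There are finitely many such theories. Hence, for each of the finitely many colourings of $Y$, the tests fall into finitely many classes, and tests in one class agree on every $B$.

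Fix one representative of each class. Then $B\preceq_YB'$ holds exactly when $B'$ passes every representative that $B$ passes. Both claims follow, because heads can be evaluated in polynomial time [16]. ∎

The next fact is standard; compare [12]. A *tree* has no cycles, loops or parallel edges when directions are ignored.

**Lemma 3.** *If a target holds in $B$, it is the image of a true target under a homomorphism $T\to B$, where $T$ has treewidth at most $2$ and need not contain $K$. If the head has no intersection, $T$ can be chosen to be a tree.*

*Proof.* Use induction on the expression, keeping the two ends of a path expression in a common bag. The base cases need one node or one edge. Unions and disjunctions select a side, and a star is a finite composition. A conjunction glues two witnesses at one node. So does a composition, which adds a bag containing the three ends. An intersection glues two witnesses at both ends. This may identify two nodes of one bag, which does not increase the width. Only this last case can create a cycle. ∎

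### 3.2 Guarded restrictions

**Definition 4 (Diode).** A *diode* is a triple $(Z,\tau,Y)$, where $Z$ is a graph, $\tau$ is a target with node set $X$, and $|Y|\le2$, such that
$$Z[Y]\models\tau\qquad\text{and}\qquad Z\oplus_YZ[X]\not\models\tau .$$

Thus work done at $Y$ satisfies the target, but work done at the target does not travel back through $Y$ to satisfy a second copy of it.

**Example 1.** The head $\langle\downarrow_a^*\downarrow_b\rangle$ has a diode. Take $K$ and a separate $a$-edge from $x$ to $y$, with the target at $x$ and $Y=\{y\}$.

The head $\langle(\downarrow_a\cup\downarrow_a^-)^*\downarrow_b\rangle$ has none. If the target fails in $Z$ and holds in $Z[Y]$, an undirected $a$-path joins $x$ to $Y$. Following it backwards in the right summand leads to the saturated copy of $x$.

**Theorem 1.** *Let $R$ be guarded.*

1. *If $R$ has no diode, it is $O(1)$-approximable.*
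2. *If $R$ has a diode, there is $\gamma>0$ such that $R$ is not $\gamma\log n$-approximable unless* P = NP.
3. *It is decidable whether $R$ has a diode.*

We first describe the reduction, which will be used again in Section 3.4. Let $\tau$ be a target of $Z$ with node set $X$, and let $Y$ be a set of nodes of any size. Let $(U,\mathcal S)$ be a Set Cover instance in which every element lies in some set. Build a graph $I$ from one copy $Z_{u,S}$ of $Z$ for each $u\in S\in\mathcal S$, with only the following identifications:

- all copies share $(X\cap Y)\cup K$;
- copies with the same $u$ share $X$, which we call $X_u$ and which carries a copy $\tau_u$ of $\tau$;
- copies with the same $S$ share $Y$, which we call $Y_S$.

**Lemma 4.** *Suppose that $Z\oplus_YZ[X]\not\models\tau$. From any set $P$ with $I[P]\models\tau_u$ for all $u\in U$, one can compute a cover of size at most $|P|$ in polynomial time.*

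*Proof.* For each node of $P$, choose a copy $Z_{u,S}$ containing it and select $S$. Suppose that some $u$ remains uncovered. Call a copy $Z_{u',S}$ *near* if $u\in S$, and *far* otherwise. Every node of $P$ lies in a far copy.

Map the copies $Z_{u,S}$ onto the left summand of $Z\oplus_YZ[X]$, and the other near copies onto the right summand. These maps agree on shared nodes. Send all remaining nodes to $K$ by colour.

A far copy $Z_{u',S}$ has $u'\ne u$, and it meets the near copies only within $X_{u'}\cup K$. It is therefore sent into the set $X\cup K$ of the right summand, on which all edges are present. The same holds for $P$. We obtain a homomorphism $I[P]\to Z\oplus_YZ[X]$ that takes $\tau_u$ to $\tau$, a contradiction. ∎

*Proof of Theorem 1.* **Part 1.** Let $A^0$ be $G$ with a fresh copy of $K$. While some target $\tau_t$, with node set $X_t$, fails in $A^t$, put $A^{t+1}=A^t[X_t]$. If $\tau_t$ still fails in $A^{t+1}$, then by absorption it fails in every superset of $G$, and no repair exists.

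Suppose that a repair exists. Take $Y_1,\dots,Y_k$ from Lemma 1, with $k\le\mathrm{opt}(G)$, and put
$$B_j^t=A^t[Y_1,\dots,Y_{j-1}]\qquad(1\le j\le k+1).$$
For each $j$, these graphs grow with $t$.

At step $t$, the target $\tau_t$ fails in $B^t_1$ and holds in $B^t_{k+1}$. So for some $j\le k$ it fails in $Z=B_j^t$ and holds in $Z[Y_j]$. Since there is no diode, $\tau_t$ holds in $Z\oplus_{Y_j}Z[X_t]$. By folding, it fails in $Z\oplus_{Y_j}Z$. Hence $B_j^{t+1}=Z[X_t]$ is strictly above $B_j^t$ in $\preceq_{Y_j}$.

By Lemma 2, this happens at most $h$ times for each $j$. The algorithm thus makes at most $hk$ steps, and its cost is $O(\mathrm{opt}(G))$.

**Part 2.** Build $I$ from a diode and mark the targets $\tau_u$ by guard edges. Saturating the sets $Y_S$ of a cover of size $t$ satisfies all targets at cost $O(t)$. Conversely, by Lemmas 1 and 4, a repair of cost $m$ yields a cover of size at most $2m$. The reduction therefore preserves ratios up to a constant. Approximating Set Cover within some positive multiple of the logarithm of the instance size is NP-hard [19], and the claim follows.

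**Part 3.** We show that if a diode $(Z,\tau,Y)$ exists, then one of treewidth at most $|K|+6$ exists. Let $f:T\to Z[Y]$ be given by Lemma 3, and let $S=X\cup Y\cup K$.

Form $Z'$ from the nodes of $S$, the edges of $K$, and $T$, as follows. Identify each node of $f^{-1}(S)$ with its image, and keep only those edges of $T$ that $f$ sends to edges of $Z$. Every discarded edge has both ends in $Y\cup K$. So $T$ maps to $Z'[Y]$, and $Z'[Y]\models\tau$.

Moreover $Z'\to_{X\cup Y}Z$, so $Z'\oplus_YZ'[X]$ maps to $Z\oplus_YZ[X]$ and does not satisfy $\tau$. Thus $(Z',\tau,Y)$ is a diode. Removing $S$ from $Z'$ leaves a subgraph of $T$, which gives the bound on the treewidth.

Both graphs in Definition 4 arise from $Z$ and its distinguished nodes by an MSO transduction with at most two copies. Being a diode is therefore expressed by an MSO sentence computable from $R$. Satisfiability of MSO sentences over finite structures of bounded treewidth is decidable [11]. ∎

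**Remark 1.** The constant in Part 1 cannot always be made arbitrarily close to $1$, unless P = NP. Consider the path head $[\langle\downarrow_a\rangle]{\downarrow_b}\cup{\downarrow_b}[\langle\downarrow_a\rangle]$. With unit weights and with all $b$-edges as targets, it expresses Vertex Cover. It has no diode: a new $b$-edge used by a target lies within $X\cap Y$, and a new $a$-edge starts in $X\cap Y$, so $Z[X]$ supplies what is needed.

**Remark 2.** Parts 1 and 2 use only that the heads are preserved by homomorphisms, definable in MSO, and evaluable in polynomial time. With $|Y|$ bounded by the largest arity of a relation, the same proofs apply to relational databases. They give the same dichotomy for inserting as few facts as possible so that a given set of tuples become answers of a fixed query. This covers constant-free unions of conjunctive queries, with self-joins, as well as conjunctive two-way regular path queries and monadic Datalog.

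### 3.3 Guarded node restrictions without intersection

Let $x,p,q$ be distinct nodes of a graph $Z$. The *cube* $Z^\square$ has nodes $x_0,x_1,p_0,p_1,q_0,q_1$. For each $(a,b,c)\in\{0,1\}^3$ **other than** $(0,1,1)$, it contains a copy $Z_{abc}$ of $Z$ in which $x,p,q$ are renamed $x_a,p_b,q_c$. The copies share no other nodes outside $K$. Finally, the set $\{x_1,p_1,q_1\}$ is saturated.

**Definition 5 (Gate).** A *gate* is a tuple $(Z,\tau,p,q)$, where $\tau$ is a target at $x$, such that $Z[p,q]\models\tau$ but $\tau$ fails at $x_0$ in $Z^\square$.

Every gate yields the diode $(Z[p],\tau,\{q\})$, because $Z[p]\oplus_qZ[p,x]$ maps into the cube through $Z_{010}$ and $Z_{110}$.

**Example 2.** The head $\langle\downarrow_a[\langle\downarrow_b\downarrow_b\rangle]\downarrow_c\downarrow_c\rangle$ has a gate, with edges $x\xrightarrow{a}v$, $v\xrightarrow{b}p$ and $v\xrightarrow{c}q$.

The film constraint in [2] has the conclusion
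$$\langle\downarrow_{\rm acts\_in}[\langle\downarrow_{\rm directed\_by}[\mathit{Anderson}^=]\rangle]\downarrow^-_{\rm acts\_in}[\mathit{Hoffman}^=]\rangle .$$
As a head, it has a diode consisting of one acts_in edge. It has no gate. Indeed, all edges of a witness meet the film node, so a target that holds in $Z[p,q]$ already holds in $Z[p]$ or in $Z[q]$.

Together with Example 1, this shows that all three cases of the next theorem occur.

**Theorem 2.** *Let $R$ be guarded, and let all its heads be node expressions without intersection. Exactly one of the following cases applies, and it is decidable which.*

1. *$R$ has no diode. Then it is $O(1)$-approximable.*
2. *$R$ has a diode but no gate. Then it is $O(\log n)$-approximable, and this is optimal up to a constant factor unless* P = NP.
3. *$R$ has a gate. Then, for every $\varepsilon>0$, it is not $2^{\log^{1-\varepsilon}n}$-approximable unless* $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

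The next two lemmas assume the hypothesis of this theorem.

**Lemma 5.** *Let $W$ be a union of graphs $W_1,\dots,W_m$, called pieces. Suppose that, for each node $v\notin K$, all pieces containing $v$ are $\preceq_v$-equivalent. Then a target at a node of $W_i$ that holds in $W$ also holds in $W_i$.*

*Proof.* Let $T$ be a tree with root $r$, and let $f:T\to W$ be a homomorphism with $f(r)=v\notin K$. Add a disjoint copy of $K$ to $T$ and give the root the name $v$. We show, by induction on the number of edges of the tree, that $T\preceq_vW_i$ for every piece containing $v$.

If there are no edges, then $T\to_vW_i$. If $r$ has several neighbours, then $T=T_1\oplus_vT_2$ for smaller trees $T_1$ and $T_2$. By induction and (1), $T\preceq_vW_i\oplus_vW_i\to_vW_i$.

Otherwise, $T$ consists of an edge $e$ between $r$ and some $r'$, and a tree $T'$ rooted at $r'$. Let $W_j$ be a piece containing $f(e)$.

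- If $f(r')\in K$, send $T'$ to $K$ by colour. This gives $T\to_vW_j$.
- If $f(r')\notin K$, induction gives $T'\preceq_{r'}W_j$, where $r'$ is identified with $f(r')$. By (1), $T=e\oplus_{r'}T'\preceq_ve\oplus_{r'}W_j\to_vW_j$.

In both cases $T\preceq_vW_j\preceq_vW_i$, which completes the induction. Now apply the claim to the tree given by Lemma 3, using the test whose graph consists only of $v$ and $K$. ∎

The following lemma is the main step. Suppose that many saturations together improve a node $x$. If there is no gate, then either one of them improves $x$ by itself, or saturating $x$ improves one of their locations.

**Lemma 6.** *Suppose that $R$ has no gate. Let $x,y_1,\dots,y_k$ be nodes of a graph $A$, and put $A_t=A[y_1,\dots,y_t]$. If $A_k\not\preceq_xA$, then for some $t$,*
$$A[y_t]\not\preceq_xA\qquad\text{or}\qquad A_{t-1}[x]\not\preceq_{y_t}A_{t-1}.$$

*Proof.* Call a graph *weak* if it is $\preceq_xA$. Suppose that every $A[y_t]$ is weak and that
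$$A_{t-1}[x]\preceq_{y_t}A_{t-1}\quad\text{for all }t.\tag{2}$$
We construct a gate.

*Step 1: isolating two saturations.* Let $j$ be least such that $A_j$ is not weak, and let $i$ be least such that $A_i[y_j]$ is not weak. Then $1\le i<j$. Put
$$u=y_i,\qquad q=y_j,\qquad B=A_{i-1}.$$
The graphs $B[u]\subseteq A_{j-1}$ and $B[q]$ are weak, and $B[u,q]$ is not. Hence $u\neq q$. Also $x\notin\{u,q\}$, since otherwise $A[x]$ would be weak, and by absorption every graph would be weak.

Let $M=B\oplus_qA_{j-1}$. Mapping both summands identically, and using (2), gives
$$M[u]\to_xA_{j-1},\qquad M[x,u]\to_qA_{j-1}[x]\preceq_qA_{j-1}\to_qM.\tag{3}$$

*Step 2: replacing $u$ by an input that $x$ and $q$ cannot improve.* Call a graph $N$ containing $u$ *harmless* if $B[q]\oplus_uN$ is weak, and *harmful* otherwise. By (1), any graph that is $\preceq_u$ a harmless graph is harmless. By folding, $B[q]$ is harmless. We shall find a graph $N$ and a node $p$ of $N$ such that
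$$N\text{ is harmless},\qquad N[p]\text{ is harmful},\qquad B[x,q]\oplus_uN\preceq_pN.\tag{4}$$

If $B[x,q]$ is harmless, take $N=B[x,q]$ and $p=u$. The second condition holds because $B[u,q]$ is not weak, and the third holds by folding.

Suppose instead that $B[x,q]$ is harmful. Define
$$E_i=B\oplus_uB[q],\qquad E_s=A_{s-1}\ \ (i<s\le j+1),\qquad N_s=B[x]\oplus_qE_s .$$
By our naming convention, the node $q$ of $E_i$ and the node $u$ of $N_s$ belong to the respective left summands.

The graph $N_{j+1}$ contains $B[x,q]$, so it is harmful. The graph $N_i$ is harmless: mapping its middle copy of $B$ into $B[x]$, and using (1) and (2), gives
$$N_i\to_uB[x]\oplus_uB[q]\ \preceq_u\ B\oplus_uB[q]\to_uB[q].$$
Hence there is $s$ with $i\le s\le j$ such that $N_s$ is harmless and $N_{s+1}$ is harmful. Let $N=N_s$, and let $p$ be the copy of $y_s$ in its summand $E_s$. Since $E_s[y_s]\supseteq A_s=E_{s+1}$, the graph $N[p]$ contains $N_{s+1}$ and is harmful.

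By absorption, $B[x,q]\oplus_uN\to_pN[u]$. It remains to prove that $N[u]\preceq_pN$.

- If $s>i$, then (2) gives
$$N[u]=A_i[x]\oplus_qA_{s-1}\to_pA_{s-1}[x]\preceq_pA_{s-1}\to_pN.$$
- If $s=i$, absorb the left summand of $N[u]$ at $q$ and then fold:
$$N[u]\to_pE_i[q]=B[q]\oplus_uB[q]\to_pB[q]\to_pN.$$
The last map is the inclusion of the right summand of $E_i$.

This proves (4).

*Step 3: assembling the pieces.* Let $Z_0=M\oplus_uN$. The nodes $x$ and $q$ of $M$ and the node $p$ of $N$ are distinct. Absorption, (3) and (4) give the following.

- $Z_0[p,q]$ contains $B[q]\oplus_uN[p]$, so it is not weak.
- $Z_0[p]\to_xM[u]$ and $Z_0[q]\to_xB[q]\oplus_uN$, so $Z_0[p]$ and $Z_0[q]$ are weak.
- $Z_0[x,p]\to_qM[x,u]\preceq_qZ_0$.
- $Z_0[x,q]\to_pB[x,q]\oplus_uN\preceq_pZ_0$.

Choose a test $(C,\tau)$ at $x$ that $Z_0[p,q]$ passes and $A$ fails. Let $z$ be the node of $\tau$, and put $Z=C\oplus_xZ_0$. Then $Z[p,q]\models\tau$. On the other hand $Z\not\models\tau$, because $Z_0$ is weak. Using $A\subseteq Z_0$, (1), and absorption of $C[z]$ at $x$, we obtain
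$$Z[p]\preceq_zZ,\qquad Z[q]\preceq_zZ,\qquad Z[z,q]\preceq_pZ,\qquad Z[z,p]\preceq_qZ.\tag{5}$$

Form the cube on $z,p,q$. As pieces, take the copies $Z_{abc}$, with each of their nodes among $z_1,p_1,q_1$ saturated separately, and the complete graph on $\{z_1,p_1,q_1\}\cup K$. At $z_1$, $p_1$ and $q_1$, the pieces are equivalent by absorption. At $z_0$, $p_0$ and $q_0$, they are equivalent by (5). Since $\tau$ fails in $Z_{000}$, Lemma 5 shows that it fails in the cube. Thus $(Z,\tau,p,q)$ is a gate, a contradiction. ∎

*Proof of Theorem 2.* Case 1 and the lower bound in Case 2 follow from Theorem 1. The existence of a gate is decided as in Part 3 of that theorem. One uses a witness in $Z[p,q]$ and the set $S=\{x,p,q\}\cup K$. A homomorphism fixing $S$ induces a homomorphism of cubes, and the cube is an MSO transduction with seven copies.

**The algorithm for Case 2.** Check as before that a repair exists. Let $V$ be the node set of $G$, and let $A^0$ be $G$ with a fresh copy of $K$. For each $k=1,\dots,n$, run the procedure below, and return the cheapest result.

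Start with $A=A^0$ and with masses $\mu(v)=1$ for all $v\in V$. Call a node *violated* if one of its targets fails in $A$. For a violated node $x$, put
$$\Gamma(x)=\{v\in V: A[v]\not\preceq_xA\}.$$
This set is computable in polynomial time by Lemma 2. While violated nodes exist, take one of two steps.

- *Light step.* If some violated $x$ has $\mu(\Gamma(x))\le\mu(V)/(2k)$, double the masses in $\Gamma(x)$ and saturate $x$.
- *Heavy step.* Otherwise, greedily choose nodes that hit $\Gamma(x)$ for every violated $x$, and saturate each chosen node.

In a heavy step, averaging with respect to $\mu$ shows that some node always hits at least a $1/(2k)$ fraction of the remaining sets. So at most $2k\ln n+1$ nodes are chosen. A heavy step strictly raises $A$ in $\preceq_x$ for every violated $x$. A node that is violated before the last heavy step was violated before all earlier ones, so there are at most $h$ heavy steps. A light step satisfies all targets at one more node, so there are at most $n$ light steps. Each run therefore takes polynomial time.

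By Lemma 1, there is a set $P=\{y_1,\dots,y_k\}\subseteq V$ with $1\le k\le2\,\mathrm{opt}(G)$ such that all targets hold in $A^0[P]$. They also hold in $A^0[y_1,\dots,y_k]$. This follows from Lemma 5, with this graph and the complete graph on $P\cup K$ as the two pieces. Consider the run for this value of $k$.

Suppose that a light step has $\Gamma(x)\cap P=\emptyset$. Since $x$ is violated, $A[y_1,\dots,y_k]\not\preceq_xA$. By Lemma 6, the step strictly raises some $A[y_1,\dots,y_{t-1}]$ in $\preceq_{y_t}$. There are at most $hk$ such steps.

Let $\ell$ be the number of other light steps. Each of them doubles a mass in $P$, and each light step multiplies $\mu(V)$ by at most $1+1/(2k)$. Therefore
$$2^{\ell/k}\le\mu(V)\le n\,e^{(\ell+hk)/(2k)}.$$
Since $\ln2>1/2$, this gives $\ell=O(k\log n)$. The run saturates $O(k\log n)$ single nodes in total, at cost $O(\mathrm{opt}(G)\log n)$.

**Hardness in Case 3.** An instance of Min-Rep is a bipartite graph whose two sides are partitioned into groups. A *superedge* is a pair of groups joined by some edge. One seeks a smallest vertex set that contains both ends of at least one edge of every superedge. Kortsarz [15] shows that, for every $\varepsilon>0$, this problem cannot be approximated within $2^{\log^{1-\varepsilon}n}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

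Fix a gate $(Z,\tau,p,q)$ with target node $x$. Build $I$ from one copy $Z_{ab}$ of $Z$ for each edge $ab$, where $a$ is the left end. In this copy, rename $p,q,x$ as $a,b,x_e$, where $e$ is the superedge of $ab$. Mark $\tau$ at every $x_e$. Saturating each vertex of a solution of size $t$ satisfies all targets at cost $O(t)$.

Conversely, a repair of cost $m$ gives a set $P$ with $|P|\le2m$ such that all targets hold in $I[P]$. For each node of $P$, choose a copy $Z_{ab}$ containing it and select both $a$ and $b$. At most $4m$ vertices are selected.

Suppose that a superedge $e$ is not covered. Send $x_e$ to $x_0$ and all other nodes $x_{e'}$ to $x_1$. Send a left vertex to $p_1$ if it is selected and to $p_0$ otherwise, and treat right vertices likewise with $q_1$ and $q_0$. Each copy $Z_{ab}$ then receives a triple of indices other than $(0,1,1)$. If the triple is $(1,1,1)$, send the remaining nodes of the copy to $K$ by colour. Otherwise, send the copy onto the corresponding copy in the cube.

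Every node of $P$ lies in a copy with triple $(1,1,1)$, so $P$ lands in $\{x_1,p_1,q_1\}\cup K$. We obtain a homomorphism $I[P]\to Z^\square$ that takes $x_e$ to $x_0$, contradicting Definition 5. Hence the selected vertices form a solution, and the reduction preserves ratios up to a constant. That constant and the polynomial change of size are absorbed by adjusting $\varepsilon$. ∎

### 3.4 Unguarded flat restrictions

Without guards, every auxiliary node of a reduction must itself satisfy the restrictions. This can make the problem easier, so a stronger obstruction is needed.

Let $R$ be flat, and let $\varphi$ be the conjunction of its members. Call a colour *usable* if it occurs in some consistent data-graph. Disjoint unions and surjective homomorphisms preserve consistency. So the complete graph with one node per usable colour is consistent, and the usable colours can be found by testing all sets of colours.

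In this section $K$ is that complete graph. A data-graph containing an unusable colour has no repair, so all graphs below use only usable colours. Every saturated node then satisfies $\varphi$. Lemma 1, for consistent $H$, and Lemma 4, with head $\varphi$, remain valid with the same proofs.

**Definition 6 (Closed diode).** A *closed diode* is a triple $(Z,x,Y)$, with $Y$ of any size, such that $Z\oplus_xZ[Y]$ is consistent and $\varphi$ fails at $x$ in $Z\oplus_YZ[x]$.

**Theorem 3.** *Every flat set $R$ is $O(\log n)$-approximable. If it has no closed diode, it is $O(1)$-approximable. If it has one, there is $\gamma>0$ such that it is not $\gamma\log n$-approximable unless* P = NP. *It is decidable whether a closed diode exists.*

Fix a finite automaton for each $\langle\alpha\rangle$ in $\varphi$, with transitions that follow an edge, follow an edge backwards, or test a value. Let $Q$ be the disjoint union of their sets of states. Let $\mathrm{St}_B(v)\subseteq Q$ contain the states from which an accepting run starts at $v$ in $B$. The truth of $\varphi$ at $v$ is determined by the colour of $v$ and by $\mathrm{St}_B(v)$, and it is monotone in the latter. By absorption, once an accepting run reaches a saturated node or a node of $K$, its remainder can be moved into that node and $K$.

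For a graph $A$ and a node $x$, put
$$Y_x=\{y\notin K:\ \mathrm{St}_{A[x]}(y)=\mathrm{St}_A(y)\}.$$

**Lemma 7.** *If $R$ has no closed diode and $A$ is inconsistent, then $A[Y_x]$ is inconsistent for some node $x$ that violates $\varphi$ in $A$.*

*Proof.* Suppose that $A[Y_v]$ is consistent for every violating node $v$. For a set $S$ of violating nodes, let $Z_S$ be $A$ with a copy of $A[Y_v]$ glued along $\{v\}\cup K$ for each $v\in S$. All nodes of these copies satisfy $\varphi$.

Choose $S$ maximal such that $Z=Z_S$ is inconsistent, and let $x$ violate $\varphi$ in $Z$. Then $x$ is a violating node of $A$ outside $S$. Put $Y=Y_x$. We have $x\notin Y$, because saturating $x$ makes it satisfy $\varphi$.

The graph $Z\oplus_xZ[Y]$ is covered by a copy of $Z_{S\cup\{x\}}$ and by copies of the graphs $A[Y_v]$. All of these are consistent, so it is consistent too.

Let $W=Z\oplus_YZ[x]$, and let $x'$ be the right copy of $x$. We show that $\mathrm{St}_W(x)\subseteq\mathrm{St}_Z(x)$. Take an accepting run from $x$ in $W$. If it avoids $x'$, mapping both summands identically turns it into a run in $Z$. Otherwise, consider its prefix up to the first visit to $x'$. This prefix also maps to $Z$ until it first meets $K$.

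If the prefix meets $K$ or the saturated set of an attached copy, map it to $Z$ up to the first such node and finish by absorption.

If it does not, the prefix uses only copies of edges of $A$. It must pass between the two summands, so it visits some $y\in Y$, say in state $\sigma$. The part from $y$ to $x'$ projects to a run in $A$ from $y$ to $x$, which can be finished in $A[x]$ by absorption. Hence
$$\sigma\in\mathrm{St}_{A[x]}(y)=\mathrm{St}_A(y)\subseteq\mathrm{St}_Z(y).$$
Together with the image of the part before $y$, this gives an accepting run in $Z$.

Thus $\varphi$ fails at $x$ in $W$, and $(Z,x,Y)$ is a closed diode, a contradiction. ∎

*Proof of Theorem 3.* Let $A^0$ be $G$ with a fresh copy of $K$. By Lemma 1, $A^0[P]$ is consistent for some $P$ with $|P|\le2\,\mathrm{opt}(G)$.

**Logarithmic ratio.** Write $\varphi$ in conjunctive normal form. For each node $x$ and each clause that fails at $x$ in $A^0$, form the set of nodes $v$ such that the clause holds at $x$ in $A^0[v]$. A run witnessing the clause in $A^0[P]$ must visit $P$, and it can be finished by absorption at its first such visit. So $P$ hits all of these $O(n)$ sets. The greedy hitting set has size $O(|P|\log n)$, and saturating each of its nodes gives a consistent graph.

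**Constant ratio.** Suppose that there is no closed diode. Starting from $A=A^0$, repeatedly find a node $x$ as in Lemma 7 and saturate it. At each step $A[P]$ is consistent and $A[Y_x]$ is not, so $P\not\subseteq Y_x$. Hence some node of $P$ gains a state. There are at most $|Q|\,|P|$ steps.

**Hardness.** Given a closed diode, build $I$ as in Lemma 4, with $X=\{x\}$. Given a cover of size $t$, saturate its sets $Y_S$, at cost $O(t)$. For each copy $Z_{u,S}$, choose a set $S'$ of the cover that contains $u$. The consistent graph $Z\oplus_xZ[Y]$ maps to the repaired graph, with its left summand going onto $Z_{u,S}$ and its right summand onto $Z_{u,S'}$. So every node satisfies $\varphi$. Conversely, by Lemmas 1 and 4, a repair of cost $m$ gives a cover of size at most $2m$. We conclude by [19].

**Decidability.** Let $(Z,x,Y)$ be a closed diode, and put $W=Z\oplus_YZ[x]$. Merge two nodes of $Z$ outside $\{x\}\cup K$ whenever they agree on colour, on membership in $Y$, and on $\mathrm{St}_W$ for both their left and their right copies. The resulting triple $(Z',x,Y')$ has size bounded computably in $R$.

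The graph $Z'\oplus_xZ'[Y']$ is a surjective homomorphic image of a consistent graph, so it is consistent. The graph $Z'\oplus_{Y'}Z'[x]$ is a quotient of $W$ that merges only nodes with equal colours and equal sets $\mathrm{St}_W$. Each of its edges lifts to $W$, so induction on the length of a run shows that these sets are unchanged. Hence $(Z',x,Y')$ is a closed diode, and exhaustive search decides whether one exists. ∎

**Example 3.** The flat set $\{\langle\downarrow_a^*\downarrow_b\rangle\}$ has no closed diode, although its guarded version has a diode. Suppose that $Z\oplus_xZ[Y]$ is consistent and that $x$ violates the restriction in $Z$. Then $x$ reaches some $y\in Y$ along $a$-edges. The left copy of $y$ can satisfy the restriction only by reaching $x$. So, in $Z\oplus_YZ[x]$, the node $x$ reaches its saturated copy through $y$.

The two restrictions used for NP-hardness in [2] are also flat. They require each *var* node to have a value_of edge to a node with value $\top$ or $\bot$, and each *clause* node to have a neighbour whose value_of edge satisfies it. They have a closed diode. Take a *clause* node $x$ with one incoming appears_in edge from a node $y$ of value $\top$, and let $Y=\{y\}$. Their approximation threshold is therefore $\Theta(\log n)$ unless P = NP.

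## 4 Conclusions

We have shown, for guarded and for flat restrictions, that a finite and decidable obstruction determines whether weight-preferred superset repairs can be approximated within a constant factor, unless P = NP. For guarded node restrictions without intersection, a second obstruction separates logarithmic approximability from Label Cover hardness. The constant-factor algorithms rest on one observation: the location of an edge added by an optimal repair can be improved only a bounded number of times, and in the absence of the obstruction every step improves one such location.

Several cases remain open. We do not classify unguarded path restrictions, or unguarded node restrictions with nesting or intersection. Theorem 2 relies on tree-shaped witnesses, and we do not know whether intersections or path heads produce further approximation classes. Comparisons over infinitely many data values fall outside our finite-colour argument. Finally, our results concern the approximation of weights. Exact tractability, and the multiset preferences of [2], call for separate classifications.
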